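# A Short Proof of Convergence for Pure Random Search with Improving Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander, Bulger, Calvin, Romeijn and Sherriff state that noisy pure random search with *improving bias* lies, with probability tending to one, in any level set $\{g\leqslant y\}$ of positive sampling measure. We derive this from one elementary inequality whenever $\{g<y\}$ has positive measure. Only an atom at the essential infimum of $g$ remains. There the printed statement can fail: we determine exactly for which problems it does, and give a condition on the acceptance rule that restores it. Two implementations are also treated.

**Key words:** Convergence in probability, Global optimisation, Noisy objective function, Pure random search

## 1. Introduction

This paper gives a short proof of the convergence theorem of Alexander, Bulger, Calvin, Romeijn and Sherriff [1, Theorem 2.1], and corrects its statement in one boundary case. The task is to

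$$\text{minimise } g(x) \text{ over } x\in S, \tag{P}$$

where $g$ is a measurable real function on a measurable set $S\subseteq\mathbb R^d$, and can be observed only with noise. Pure random search [4] draws independent candidates and keeps the better of the candidate and the incumbent. Under noise it will sometimes keep the worse. The theorem says that the search still converges if errors of each fixed size become rare, however slowly.

Noisy random search was studied by Gurin [8], Devroye [5], and Devroye and Krzyżak [6]. The proof in [1] fixes one level set and conditions on four cases. It then applies dominated convergence twice, chooses thresholds depending on a tolerance, and solves a linear recursion. For simulated annealing, Bélisle [3] works over a block of iterations, separately bounding failure to enter a level set, short jumps out of it, and long jumps out of it. Ghate and Smith [7] prove convergence in probability with stochastic acceptance probabilities, for continuous functions on compact sets. Recently Zhou and Jiang [10] and Zhou and Spall [11] obtained almost sure convergence for a search with acceptance thresholds. They rely on summable error probabilities, which improving bias does not supply.

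Our proof compares two different levels across a single iteration, and takes a supremum over the level. Near-ties then need no estimate, and there is no integral, block of iterations or recursion to handle. Leaving a margin between two levels is a familiar device (see, e.g., [10]), but we have not seen it combined with the supremum in this way. Our description of [3] is from memory, and we have not checked the proofs in [5–8].

Section 2 contains the proof and then settles the boundary case. Section 3 treats the two implementations proposed in [1].

## 2. Algorithm

Let $\delta$ be a probability distribution on $S$, and let the acceptance rule $A$ be a measurable function with values in $[0,1]$. The algorithm of [1] is as follows.

**Generalised pure random search (GPRS($A$))**

*Step 0.* Draw $X_0$ from $\delta$ and put $k=0$.

*Step 1.* Draw a candidate $Z_k$ from $\delta$, independently of the past.

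*Step 2.* Let $X_{k+1}$ be $Z_k$ with probability $A(k,X_k,g(X_k),Z_k,g(Z_k))$, and $X_k$ otherwise.

*Step 3.* Increase $k$ by one and repeat from Step 1.

Let $a_k:\mathbb R\to[0,1]$ be nondecreasing functions with $a_k(t)\to0$ for $t<0$ and $a_k(t)\to1$ for $t>0$. The rule $A$ has the *improving bias property* with parameters $\{a_k\}$ if

$$
\begin{aligned}
A(k,x,g(x),z,g(z))&\leqslant a_k(g(x)-g(z)) &&\text{whenever } g(x)<g(z),\\
A(k,x,g(x),z,g(z))&\geqslant a_k(g(x)-g(z)) &&\text{whenever } g(x)>g(z).
\end{aligned}
$$

Since $a_k$ is nondecreasing, given two points whose values differ by at least $\eta>0$, Step 2 keeps the worse one with probability at most

$$e_k(\eta):=\max\{a_k(-\eta),\,1-a_k(\eta)\},\qquad\text{and } e_k(\eta)\to0 \text{ as } k\to\infty. \tag{1}$$

Write $B_y=\{x\in S:g(x)\leqslant y\}$, and abbreviate $\delta(\{x:g(x)<y\})$ to $\delta(g<y)$.

**THEOREM 2.1.** *If $A$ has the improving bias property and $\delta(g<y)>0$, then $\mathsf P[X_k\in B_y]\to1$.*

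*Proof.* Choose $u<y$ with $p:=\delta(B_u)>0$, and put

$$Q=\sup_{s>u}\ \limsup_{k\to\infty}\ \mathsf P[g(X_k)>s].$$

Given $s>u$, pick $t$ with $u<t<s$. If $g(X_{k+1})>s$, then either $g(X_k)$ and $g(Z_k)$ both exceed $t$, or Step 2 has discarded a value at most $t$ in favour of a value above $s$. By the independence of $X_k$ and $Z_k$, and by (1),

$$\mathsf P[g(X_{k+1})>s]\leqslant(1-p)\,\mathsf P[g(X_k)>t]+e_k(s-t). \tag{2}$$

The upper limit of the right side is at most $(1-p)Q$. As $s>u$ was arbitrary, $Q\leqslant(1-p)Q$. Hence $Q=0$, and in particular $\mathsf P[g(X_k)>y]\to0$. $\square$

The hypothesis printed in [1] is $\delta(B_y)>0$. This is equivalent to ours unless $y$ is the essential infimum of $g$ and is attained with positive probability. The next theorem settles that remaining level. Put

$$F(\eta)=\delta(B_{y+\eta}\setminus B_y),$$

and call a level $y$ with $\delta(B_y)>0$ *exceptional* if $\delta(g<y)=0$ and $F(\eta)>0$ for every $\eta>0$. A problem has at most one exceptional level. For example, $y=0$ is exceptional for $g(x)=\max\{x,0\}$ with $\delta$ uniform on $[-1,1]$.

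**THEOREM 2.2.** *Suppose that $\delta(B_y)>0$.*

(a) *If $y$ is not exceptional, then $\mathsf P[X_k\in B_y]\to1$ for every rule with the improving bias property.*

(b) *If $y$ is exceptional, the same holds for every such rule whose parameters satisfy $\liminf_k a_k(0)>0$.*

(c) *If $y$ is exceptional, there is a rule with the improving bias property under which, with positive probability, the search never visits $B_y$.*

*Proof.* (a) By Theorem 2.1 we may assume that $\delta(g<y)=0$, so that $F(\eta)=0$ for some $\eta>0$. Almost surely no sampled point lies in $B_{y+\eta}\setminus B_y$. Now apply Theorem 2.1 at the level $y+\eta$.

(b) Here we use a single level, as in [1]. When the incumbent is outside $B_y$, a candidate in $B_y$ is accepted with probability at least $a_k(0)$. Leaving $B_y$ requires either a candidate in $B_{y+\eta}\setminus B_y$ or an error of the kind bounded in (1). So for every $\eta>0$,

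$$\mathsf P[X_{k+1}\notin B_y]\leqslant\bigl(1-a_k(0)\delta(B_y)\bigr)\mathsf P[X_k\notin B_y]+F(\eta)+e_k(\eta).$$

Let $c=\liminf_k a_k(0)$ and $q=\limsup_k\mathsf P[X_k\notin B_y]$. Taking upper limits gives $c\,\delta(B_y)\,q\leqslant F(\eta)$. Since $F(\eta)\to0$ as $\eta\downarrow0$, we have $q=0$.

(c) Let $M_k$ be the least positive value of $g-y$ at the points $X_0,Z_0,\ldots,Z_{k-1}$, with $M_k=\infty$ if there is none. These variables do not depend on the rule. As $F$ is positive, $M_k\downarrow0$ almost surely, and $\mathsf P[M_0\leqslant1]=F(1)>0$.

By Egorov's theorem [2], almost sure convergence is uniform outside an event of arbitrarily small probability. Hence there are an event $E\subseteq\{M_0\leqslant1\}$ of positive probability and constants $\epsilon_k\in(0,1]$, tending to $0$, such that $M_k\leqslant\epsilon_k$ on $E$ for all $k$.

Let $A$ accept $z$ exactly when $g(z)<g(x)$, except that it rejects $z$ when $g(z)=y$ and $g(x)\leqslant y+\epsilon_k$. This rule accepts no deterioration, and accepts every improvement larger than $\epsilon_k$. It therefore has the improving bias property, with $a_k$ the indicator of $(\epsilon_k,\infty)$.

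Almost surely no candidate has value below $y$. On $E$, outside this null set, induction gives $g(X_k)=y+M_k>y$ for all $k$. Indeed, a candidate of value $y$ is rejected because $M_k\leqslant\epsilon_k$, and any other candidate is accepted exactly when it improves on the incumbent. $\square$

Thus the statement in [1] is proved for every triple $(g,\delta,y)$ for which it is true. If its definition of improving bias is read as also requiring $a_k(0)\to1$, then (a) and (b) prove it without exception.

The gap in the original argument is the claim that $\mathsf E(a_k(y-g(Z))\mid g(Z)\leqslant y)\geqslant1/2$ for large $k$, where $Z\sim\delta$. At an exceptional level this expectation equals $a_k(0)$, which may vanish for all $k$. Whenever the claim does hold there, part (b) applies.

## 3. Implementations with Improving Bias

Both implementations in [1] carry out Step 2 using fresh observations at the two points. We take the observations at $x$ to be independent and normal, with mean $g(x)$ and variance $\sigma_x^2>0$. Neither implementation is affected by the exceptional level.

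### 3.1. PRESCRIBED CONFIDENCE LEVELS

The algorithm ICARS of [1] selects a point by a sequential test. Whatever the two distinct means may be, the test at iteration $k$ errs with probability at most $\alpha_k<1/2$, where $\alpha_k\to0$. We assume that the tests performed terminate almost surely.

We may take $a_k(t)=\alpha_k$ for $t<0$ and $a_k(t)=1-\alpha_k$ for $t\geqslant0$. Theorem 2.2 then gives $\mathsf P[X_k\in B_y]\to1$ whenever $\delta(B_y)>0$.

The expected cost of this method is infinite [1, Theorem 3.1]. That result also has a short proof, in which the standard two-point testing bound (see Le Cam [9]) replaces the coupling of [1].

**THEOREM 3.1.** *Suppose that $\sigma_x=\sigma$ for all $x$, and that $g(Z)$ has no atoms when $Z\sim\delta$. Then the number $T$ of evaluations in any given iteration of ICARS has infinite mean.*

*Proof.* Fix the iteration $k$ and an integer $n\geqslant1$, and put $\beta=1/2-\alpha_k$. Condition on the two points, and suppose that their values differ by $\mu>0$. Exchanging the two means changes the joint law of the first $n$ observations at each point by

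$$2\Phi\bigl(\mu\sqrt{n/2}\,/\sigma\bigr)-1\leqslant\mu\sqrt n/\sigma$$

in total variation, where $\Phi$ is the standard normal distribution function. The exchange turns a correct decision into an error. So a correct decision within $n$ evaluations has probability at most $\alpha_k+\mu\sqrt n/\sigma$, while an incorrect one has probability at most $\alpha_k$. Consequently $T>n$ has conditional probability at least $\beta$ whenever $0<\mu\leqslant\beta\sigma/\sqrt n$.

Choose an interval $I$ of length $\beta\sigma$, independent of $n$, with $b=\mathsf P[g(X_k)\in I]>0$. Partition it into $n$ equal intervals $I_j$, and put $b_j=\mathsf P[g(X_k)\in I_j]$. Since $X_k$ is one of $k+1$ points drawn from $\delta$, we have $b_j\leqslant(k+1)\mathsf P[g(Z_k)\in I_j]$. Ties have probability zero, so independence and the Cauchy–Schwarz inequality give

$$\mathsf P[T>n]\geqslant\beta\sum_{j=1}^n\frac{b_j^2}{k+1}\geqslant\frac{\beta b^2}{(k+1)n}.$$

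Summing over $n$ yields $\mathsf E(T)=\infty$. $\square$

### 3.2. PRESCRIBED SAMPLE SIZES

The algorithm ISSARS of [1] takes $N_k$ observations at each of the two points, and keeps the point with the smaller sample mean.

**THEOREM 3.2.** *If $\sigma_x\leqslant\sigma$ for all $x$ and $N_k\to\infty$, then ISSARS satisfies $\mathsf P[X_k\in B_y]\to1$ whenever $\delta(B_y)>0$.*

*Proof.* As computed in [1], the acceptance probability is

$$\Phi\left((g(x)-g(z))\sqrt{N_k/(\sigma_x^2+\sigma_z^2)}\right).$$

The improving bias property therefore holds with $a_k(t)=\Phi(t\sqrt{N_k/2}\,/\sigma)$. Since $a_k(0)=1/2$, Theorem 2.2 applies. $\square$

Theorem 3.2 of [1] is worded as convergence with probability one, but these hypotheses do not imply almost sure convergence. Take $S=\{0,1\}$, $g(x)=x$, $\delta$ uniform, $\sigma_x=1$ and $N_k=\lceil\ln(k+2)\rceil$. Whatever the past, $X_{k+1}=1$ has conditional probability at least

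$$\tfrac12\Phi\bigl(-\sqrt{N_k/2}\bigr)=k^{-1/4+o(1)}.$$

These bounds have infinite sum, so almost surely $X_k=1$ infinitely often.

## 4. Conclusion

At every level above the essential infimum of the objective, convergence in probability under improving bias follows from the single inequality (2). At an atom at the essential infimum, convergence holds for all rules with improving bias exactly when that atom is isolated. Otherwise it holds under the further condition $\liminf_k a_k(0)>0$, which both implementations in [1] satisfy.
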